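# Ensemble Observability of Bloch Equations from a Single Rational or Hyperbolic Secant Pulse

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a continuum ensemble of Bloch equations whose initial states and population density are both unknown. The only measurement is the integral of an observation function over the population. Chen showed that, for a harmonic homogeneous polynomial of positive degree, the responses to *all* control inputs together determine the unknowns. We show that the noise-free response to *one* elementary input, on an arbitrarily short interval, is enough, and that the observation function can be any polynomial that is nonconstant on the sphere. The complex rf field can be any rational function of time with at least two distinct poles, none on the time axis $[0,\infty)$, or any hyperbolic secant pulse. The only exceptions are the pulses with an explicit mirror symmetry about a frequency inside the Larmor band, and these do fail for some observation functions. States are recovered where the density is positive, and up to sign if the observation function is even. In contrast, for polynomial observation functions, no finite set of piecewise constant inputs with finitely many switchings determines the density. The main tool is the monodromy of the Bloch equations in complex time.

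## 1 Introduction and Main result

A sample in magnetic resonance contains a continuum of spins with different parameters. They all receive the same radio frequency (rf) field, and the receiver records only a sum over the sample. For what can be achieved with the common input, see Li and Khaneja [9] and Beauchard, Coron and Rouchon [1]. This paper concerns what can be learned from the summed output.

The closest work is that of Chen [5], which builds on [4] and allows the population density to be unknown. It establishes observability when the observation function is a harmonic homogeneous polynomial of positive degree. Observability there refers to the family of all inputs, and the proof uses piecewise constant inputs with arbitrarily many switchings. The same unknown initial profile must therefore be available in infinitely many experiments. For a known initial state and a density supported on $K$ given points, Buchwald, Ciaramella, Salomon and Sugny [3] construct $K$ constant controls that identify the density.

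Inputs that replace all others are called universal. Sussmann [15] proved that analytic universal inputs exist for a given finite-dimensional analytic system. Sontag and Wang [14] found smooth inputs that serve all analytic systems at once, and showed that no analytic input does. In view of that work, the mere existence of a suitable smooth input for the Bloch ensemble is to be expected. Such theorems, however, do not decide whether a prescribed analytic pulse works. We decide this for every member of two families. One of them contains the standard adiabatic inversion pulse of magnetic resonance [12].

### 1.1 System model: Ensemble of Bloch equations

Let $\Sigma=[a_1,b_1]\times[a_2,b_2]$ with $a_1<b_1$ and $0<a_2<b_2$. On the unit sphere $S^2$, let
$$f_0(x)=(x_2,-x_1,0),\qquad f_1(x)=(x_3,0,-x_1),\qquad f_2(x)=(0,x_3,-x_2).$$
The model of [5] is
$$\dot x_\sigma=\sigma_1f_0(x_\sigma)+\sigma_2\big(u_1f_1(x_\sigma)+u_2f_2(x_\sigma)\big),\qquad y(t)=\int_\Sigma\phi(x_\sigma(t))\,d\mu. \tag{1}$$
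Here $\sigma_1$ is the Larmor offset and $\sigma_2$ is the rf scaling. The unknown is the *pair* $(x_\Sigma(0),\mu)$. We allow any measurable initial profile $x_\Sigma(0):\sigma\mapsto x_\sigma(0)\in S^2$ and any measure $d\mu=\rho\,d\sigma$ with $0\le\rho\in L^1(\Sigma)$.

### 1.2 Problem formulation: Observability from one input

**Definition 1.** An input $u$ **resolves** system (1) if the following holds for every $T>0$. Whenever two pairs $(x_\Sigma(0),\mu)$ and $(x'_\Sigma(0),\mu')$ give the same output on $[0,T]$ under $u$, we have $\mu'=\mu$ and, for $\mu$-almost every $\sigma$,

1. $x'_\sigma(0)=x_\sigma(0)$, if $\phi$ is not an even function on $S^2$;
2. $x'_\sigma(0)=\pm x_\sigma(0)$, if $\phi$ is even.

The sign in item 2 cannot be recovered by any input, since the dynamics are linear.

We describe an input by the complex field $w:=u_1-\mathrm iu_2$.

**Definition 2.** The input $u$ is a **rational pulse** if $w$ is a rational function of $t$ with at least two distinct poles in $\mathbb C$ and no pole on $[0,\infty)$. It is **degenerate** if the curve $t\mapsto u(t)$ lies in a straight line and $a_1<0<b_1$.

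The input $u$ is a **secant pulse** if
$$w(t)=A\operatorname{sech}\big(\beta(t-t_0)\big)e^{\mathrm i\theta(t)},\qquad \dot\theta(t)=\theta_0+\theta_1\tanh\big(\beta(t-t_0)\big),$$
with $A,\beta>0$ and $t_0,\theta(0),\theta_0,\theta_1\in\mathbb R$. It is **degenerate** if $\theta_1=0$ and $a_1<\theta_0<b_1$.

### 1.3 Main result

Let $H_n$ denote the space of real harmonic homogeneous polynomials of degree $n$ on $\mathbb R^3$.

**Theorem 1.1.** *Let $u$ be a rational pulse or a secant pulse.*

1. *If $u$ is not degenerate, then it resolves system (1) for every real polynomial $\phi$ that is nonconstant on $S^2$.*
2. *If $u$ is degenerate, then for every $n\ge1$ there is a nonzero $\phi\in H_n$ for which $u$ does not resolve system (1).*

No smallness or genericity condition is placed on the pulse.

**Example 1.** The input $u(t)=\big(\frac1{1+t},\frac1{2+t}\big)$ is nondegenerate for every $\Sigma$. So is every secant pulse with a frequency sweep $\theta_1\neq0$. The Lorentzian $u(t)=\big(\frac1{1+t^2},0\big)$ is nondegenerate exactly when $0\notin(a_1,b_1)$.

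**Remark 1.** Suppose that the profiles and densities are continuous and that $\rho>0$ on a dense set. The conclusions of Definition 1 then hold at every $\sigma$, with a constant sign because $\Sigma$ is connected. Taking $\phi\in H_n$ recovers the main theorem of [5], with one input in place of all. Some positivity of $\rho$ is implicit there, since states on an open set where $\rho=0$ do not affect the output.

The inputs used in [5] admit no such reduction.

**Theorem 1.2.** *Let $\phi$ be a polynomial, $x_\Sigma(0)$ a smooth profile, and $\rho$ a positive continuous density. Given finitely many piecewise constant inputs, each with finitely many switchings, there is a positive continuous density $\rho'\ne\rho$ that gives, with the same profile, the same output on $[0,\infty)$ under each of them.*

The idea behind Theorem 1.1 is as follows. The output continues analytically to complex time. After a loop around a singularity of the pulse, it becomes the output of a new experiment, in which each initial state has been multiplied by a monodromy matrix depending on $\sigma$. One record thus contains a whole group of experiments.

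*Organization of the paper.* Section 2 fixes notation. Section 3 shows that the monodromy group is large. Section 4 proves the two theorems, using two local computations given in the Appendices. Section 5 concludes.

## 2 Definitions and Notations

### 2.1 Rotations and spinors

Let $\mathbf e_1,\mathbf e_2,\mathbf e_3$ be the standard basis. The dot and cross products are extended bilinearly to $\mathbb C^3$. Put
$$h:=(-u_2,u_1,0),\qquad \omega(t,\sigma):=\sigma_2h(t)-\sigma_1\mathbf e_3 .$$
The dynamics in (1) read $\dot x=\omega\times x$. We write $x_\sigma(t)=R(t,\sigma)x_\sigma(0)$.

The map
$$x\mapsto\hat x:=\frac{\mathrm i}2\begin{pmatrix}-x_3&x_2+\mathrm ix_1\\x_2-\mathrm ix_1&x_3\end{pmatrix}$$
identifies $(\mathbb C^3,\times)$ with $\mathfrak{sl}(2,\mathbb C)$. Conjugation gives the double cover $\operatorname{Ad}:\mathrm{SL}(2,\mathbb C)\to\mathrm{SO}(3,\mathbb C)$, under which $\mathrm{SU}(2)$ covers $\mathrm{SO}(3)$. With $w^*:=u_1+\mathrm iu_2$, we have $R=\operatorname{Ad}U$, where
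$$\dot U=BU,\qquad U(0)=I,\qquad B:=\hat\omega=\frac{\mathrm i}2\begin{pmatrix}\sigma_1&\sigma_2w\\ \sigma_2w^*&-\sigma_1\end{pmatrix}. \tag{2}$$
We set $\Lambda:=\operatorname{diag}(1,-1)$.

For $\psi\in\mathbb C^2$, define $x(\psi)$ by $\widehat{x(\psi)}=\psi\psi^\top\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$. Then $x(g\psi)=(\operatorname{Ad}g)\,x(\psi)$ for $g\in\mathrm{SL}(2,\mathbb C)$. This map identifies the projective line with the conic $x\cdot x=0$.

### 2.2 Representations

Let $V_n$ be the dual of the complexification of $H_n$, and let $\mathrm{ev}_x\in V_n$ be evaluation at $x$. The group $\mathrm{SO}(3,\mathbb C)$ acts irreducibly on $V_n$ by $\tau(R)\mathrm{ev}_x=\mathrm{ev}_{Rx}$. For $n\geq1$, the map $\tau$ is an isomorphism of algebraic groups onto its image. We denote the derived representation of $(\mathbb C^3,\times)$ by $d\tau$. The Casimir operator $\Omega:=\sum_jd\tau(\mathbf e_j)^2$ equals $-n(n+1)$ on $V_n$.

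On $S^2$ we write $\phi=\sum_{n=0}^N\phi_n$ with $\phi_n\in H_n$. If $\phi_n\ne0$, then $\phi_n(x(\psi))$ is a nonzero binary form of degree $2n$. Indeed, the harmonics that vanish on the conic form a proper invariant subspace.

We take the following fact from [5, Secs. 4.2 and 4.3].

**Lemma 1.** *Let $n\ge1$, $x,x'\in S^2$ and $\rho,\rho'\ge0$. If $\rho\,\mathrm{ev}_x=\rho'\,\mathrm{ev}_{x'}$ in $V_n$, then $\rho=\rho'$. If also $\rho>0$, then $x'\in\{x,(-1)^{n-1}x\}$.*

### 2.3 Dense subgroups

For subgroups of $\mathrm{SO}(3,\mathbb C)$, "dense" and "closure" refer to the Zariski topology. We use the following standard facts [2]. The group $\mathrm{SO}(3,\mathbb C)$ is simple, and its algebraic automorphisms are inner. A dense subgroup has trivial centralizer and acts irreducibly on every $V_n$.

The identity component of a proper closed subgroup has dimension at most two, so it is solvable. It therefore fixes a line in $\mathbb C^2$ and a line in each $V_n$. The translates of the latter line span an invariant subspace whose dimension is at most the number of components. Hence a subgroup that acts irreducibly on every $V_n$ is dense.

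## 3 Monodromy of the ensemble

We first attach a punctured plane $X$ to the pulse.

For a rational pulse, let $P$ be the set of poles of $w$ and $w^*$ in $\mathbb C$, and let $X:=\mathbb C\setminus P$ with coordinate $t$.

For a secant pulse, let $X:=\mathbb C\setminus\{\pm1\}$ with coordinate $s=\tanh(\beta(t-t_0))$. This substitution is classical [11, 12]. It gives
$$dt=\frac{ds}{\beta(1-s^2)},\qquad ww^*=A^2(1-s^2),\qquad \frac{\dot w}w=-\beta s+\mathrm i(\theta_0+\theta_1s). \tag{3}$$

In both cases $w$, $w^*$ and $U$ continue analytically along all paths in $X$, and $U$ is entire in $\sigma$. Let $\Gamma$ be the fundamental group of $X$ based at the point $t=0$, with loops composed from right to left.

Continuation along $\gamma\in\Gamma$ turns $(w,w^*)$ into $(\varepsilon_\gamma w,\varepsilon_\gamma^{-1}w^*)$, where $\varepsilon$ is a character of $\Gamma$. It therefore turns $U$ into
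$$\operatorname{diag}(\varepsilon_\gamma^{1/2},\varepsilon_\gamma^{-1/2})\,U\,\tilde M_\gamma(\sigma),$$
where $\tilde M_\gamma(\sigma)\in\mathrm{SL}(2,\mathbb C)$ is independent of $t$ and is defined up to sign. For a rational pulse, $\varepsilon_\gamma=1$ and we take $\varepsilon_\gamma^{1/2}=1$.

Put $M_\gamma:=\operatorname{Ad}\tilde M_\gamma$ and $\Gamma_0:=\ker\varepsilon$. The map $\gamma\mapsto M_\gamma(\sigma)$ is a homomorphism, and
$$\text{continuation along }\gamma\in\Gamma_0\text{ turns }R(t,\sigma)\text{ into }R(t,\sigma)M_\gamma(\sigma). \tag{4}$$
Let $\bar\gamma$ be the complex conjugate loop. Since $u$ and $R$ are real for real $t$ and $\sigma$, Schwarz reflection gives
$$\varepsilon_{\bar\gamma}=1/\overline{\varepsilon_\gamma},\qquad M_{\bar\gamma}(\sigma)=\overline{M_\gamma(\sigma)}\qquad(\sigma\in\mathbb R^2). \tag{5}$$

The main result of this section is the following.

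**Proposition 3.1.** *Let $u$ be a rational pulse or a secant pulse.*

1. *For almost every $\sigma\in\mathbb R^2$, the group $\{M_\gamma(\sigma):\gamma\in\Gamma_0\}$ is dense and is not contained in $\mathrm{SO}(3)$.*
2. *For some $\gamma,\delta\in\Gamma$, the Jacobian determinant of $\sigma\mapsto(\operatorname{tr}M_\gamma,\operatorname{tr}M_\delta)$ is not identically zero.*
3. *If $u$ is rational and $\gamma$ is a simple loop around one point of $P$, then $\tilde M_\gamma(\sigma)\ne I$ for almost every $\sigma$.*

### 3.1 Local form at a singular point

The *singular points* of a rational pulse are the points of $P$. For a secant pulse we use this term only for $p=t_0+\mathrm i\pi/(2\beta)$, which corresponds to $s=\infty$.

For each singular point $p$, fix a path from the base point to a neighborhood of $p$. Let $\gamma_p$ be the loop that follows this path, circles $p$ once, and returns. We abbreviate $M_{\gamma_p}$ to $M_p$, and likewise for $\tilde M_p$.

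With $z=t-p$, we can write
$$w=z^{-l-2k}F_1(z),\qquad w^*=z^{-l+2k}F_2(z),$$
where $F_1,F_2$ are holomorphic and $\kappa:=F_1(0)F_2(0)\neq0$. For a rational pulse, the numbers $l\pm2k$ are integers and $l+2|k|\ge1$. For a secant pulse, (3) gives $l=1$ and $k=-\mathrm i\theta_1/(2\beta)$.

Let $Z:=\operatorname{diag}(z^k,z^{-k})$. Then $ZU$ solves the linear system with matrix
$$\tilde B=\Big(\frac{\mathrm i\sigma_1}2+\frac kz\Big)\Lambda+\frac{\mathrm i\sigma_2}2z^{-l}F(z),\qquad F:=\begin{pmatrix}0&F_1\\F_2&0\end{pmatrix}. \tag{6}$$

Suppose that $l=1$. Then $\tilde B$ has a simple pole. Its residue $K=k\Lambda+\frac{\mathrm i}2\sigma_2F(0)$ has eigenvalues $\pm\nu$, where
$$\nu^2=k^2-\kappa\sigma_2^2/4. \tag{7}$$
For all but countably many $\sigma_2$ we have $\nu\notin\mathbb Q$. The Frobenius method [6, Ch. 4] then gives two solutions of $\dot\psi=B\psi$,
$$\psi_\pm=Z^{-1}z^{\pm\nu}\big(\xi_\pm+z\xi'_\pm+\cdots\big),\qquad K\xi_\pm=\pm\nu\xi_\pm. \tag{8}$$
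Both coordinates of $\xi_\pm$ are nonzero, because the off-diagonal entries of $K$ are nonzero. Continuing (8) around $p$ shows that $\psi_\pm=U\eta_\pm$, where $\eta_\pm$ are eigenvectors of $\tilde M_p$. Their eigenvalues are $e^{\pm2\pi\mathrm i\nu}$, up to a common sign. In particular, $\operatorname{tr}M_p=1+2\cos4\pi\nu$.

### 3.2 Proof of Proposition 3.1

*Rational pulses.* Expand $e^{-\mathrm i\sigma_1t\Lambda/2}U$ to first order in $\sigma_2$. If $\gamma$ has winding numbers $(n_p)_{p\in P}$, this gives
$$\tilde M_\gamma=I+\sigma_2\sum_pn_pE_p+O(\sigma_2^2),\qquad E_p=-\pi\begin{pmatrix}0&r_p\\ \tilde r_p&0\end{pmatrix}, \tag{9}$$
where
$$r_p(\sigma_1):=\operatorname{Res}_p\big(we^{-\mathrm i\sigma_1t}\big),\qquad \tilde r_p(\sigma_1):=\operatorname{Res}_p\big(w^*e^{\mathrm i\sigma_1t}\big).$$
The function $r_p$ is a polynomial times $e^{-\mathrm i\sigma_1p}$, and it is not identically zero exactly when $p$ is a pole of $w$. The same holds for $\tilde r_p$, with $e^{\mathrm i\sigma_1p}$ and $w^*$. This proves item 3.

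Choose a pole $p$ of $w$ and a pole $q\ne p$ of $w^*$. The functions $r_p\tilde r_q$ and $r_q\tilde r_p$ carry different exponentials, and the first is nonzero. So for some real $\sigma_1$, the matrices $E_p,E_q$ span the off-diagonal matrices and hence generate $\mathfrak{sl}(2,\mathbb C)$.

By Burnside's theorem, certain words in $d\tau(E_p)$ and $d\tau(E_q)$ form a basis of $\operatorname{End}V_n$. The same words in $(\tau(M_p)-I)/\sigma_2$ and $(\tau(M_q)-I)/\sigma_2$ then form a basis outside the zero set of a nonzero entire function of $\sigma$. Thus, for almost every $\sigma$, the group acts irreducibly on every $V_n$ and is dense.

If $M_p$ were real for all real $\sigma$, then $E_p$ would be skew-Hermitian. This would give $\tilde r_p=-\overline{r_p}=-\tilde r_{\bar p}$, where $\tilde r_{\bar p}\not\equiv0$. That is absurd if $p=\bar p$, and it is excluded by the exponentials if $p\ne\bar p$. By analyticity, $M_p$ is nonreal almost everywhere. This proves item 1.

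We have $\operatorname{tr}M_\gamma=(\operatorname{tr}\tilde M_\gamma)^2-1$ and $\operatorname{tr}\tilde M_\gamma=2-\det(\tilde M_\gamma-I)$. So (9) yields
$$\operatorname{tr}M_\gamma=3+4\pi^2\sigma_2^2Q_\gamma(\sigma_1)+O(\sigma_2^3),\qquad Q_\gamma:=\Big(\sum_pn_pr_p\Big)\Big(\sum_pn_p\tilde r_p\Big).$$
The coefficient of $\sigma_2^3$ in the Jacobian of item 2 is a nonzero multiple of the Wronskian of $Q_\gamma$ and $Q_\delta$.

Suppose that item 2 fails. Then all the $Q_\gamma$ are constant multiples of one function. Every integer vector $(n_p)$ occurs, so the quadratic form $(n_p)\mapsto Q_\gamma(\sigma_1)$ is independent of $\sigma_1$ up to scale. Its two linear factors are then independent of $\sigma_1$ up to scale and order. Hence $r_p/r_{p'}$ is constant for two distinct poles $p,p'$ of $w$. But this quotient is a nonzero rational function times $e^{-\mathrm i\sigma_1(p-p')}$, a contradiction.

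*Secant pulses.* Choose simple loops $\gamma_\pm$ around $s=\pm1$ with $\gamma_+\gamma_-=\gamma_p^{-1}$. Write $M_\pm$ for their monodromies.

The matrix $\operatorname{diag}(w^{-1/2},w^{1/2})U$ solves a system with diagonal part $\frac12(\mathrm i\sigma_1-\dot w/w)\Lambda$ and off-diagonal entries $\frac{\mathrm i}2\sigma_2$ and $\frac{\mathrm i}2\sigma_2ww^*$. By (3), in the coordinate $s$ this system is single-valued and has simple poles with triangular residues at $s=\pm1$. Reading off their diagonal entries shows that $M_\pm$ has eigenvalues $1,\lambda_\pm,\lambda_\pm^{-1}$, where
$$\lambda_\pm=-\exp\big(\pi(\sigma_1-\theta_0\mp\theta_1)/\beta\big). \tag{10}$$
So $\operatorname{tr}M_+$ is a nonconstant function of $\sigma_1$ alone, while $\operatorname{tr}M_p$ is a nonconstant function of $\sigma_2$ alone. This proves item 2.

Let $|\lambda_\pm|\ne1$ and $\nu\notin\mathbb Q$, and suppose that the image of $\Gamma$ is not dense. Some positive powers of $M_+$ and $M_-$ lie in the identity component of its closure. The corresponding powers of $\tilde M_\pm$ have a common eigenvector. So do $\tilde M_\pm$ themselves, since each has eigenvalues of different moduli. Hence $e^{4\pi\mathrm i\nu}=\lambda_+^{\pm1}\lambda_-^{\pm1}$ for some choice of signs. For each $\sigma_1$, this holds for only countably many $\sigma_2$. Thus the image of $\Gamma$ is dense almost everywhere.

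At such a point, the closure of the image of $\Gamma_0$ is a normal subgroup. It is nontrivial because $\Gamma_0$ contains all commutators. Therefore this image is dense too.

If the image of $\Gamma_0$ were real, then $M_+M_\gamma M_+^{-1}$ would be real for all $\gamma\in\Gamma_0$. The matrix $M_+^{-1}\overline{M_+}$ would centralize a dense subgroup, so $M_+$ would be real. This contradicts $|\lambda_+|\ne1$ and proves item 1. ∎

## 4 Analysis and Proofs of the Theorems

Theorem 1.1 rests on two propositions. The first reduces the continuum to finitely many individual systems. The second treats those finite subensembles. Until Section 4.4, $u$ is a rational pulse or a secant pulse.

### 4.1 Reduction to finite subensembles

**Definition 3.** A **relation of degree $n$** on distinct points $\sigma^1,\dots,\sigma^L\in\Sigma$ is a nonzero tuple $(v_i)\in V_n^L$ such that
$$\sum_{i=1}^L\big\langle\phi_n,\tau(R(t,\sigma^i))v_i\big\rangle=0\qquad\text{for all }t\ge0. \tag{11}$$
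It is **minimal** if no proper subset of these points carries a relation of degree $n$.

**Proposition 4.1.** *Let $m_j\in L^1(\Sigma,V_j)$, $0\le j\le N$, satisfy*
$$\sum_{j=0}^N\int_\Sigma\big\langle\phi_j,\tau(R(t,\sigma))m_j(\sigma)\big\rangle\,d\sigma=0\qquad(0\le t\le T) \tag{12}$$
*for some $T>0$. If $n\ge1$ and $m_n\neq0$ in $L^1$, then for every null set $\mathcal E$ there is a relation of degree $n$ on points of $\Sigma\setminus\mathcal E$.*

*Proof.* Give $V:=\bigoplus_{j\le N}V_j$ an $\mathrm{SO}(3)$-invariant Hermitian inner product, and put $m=(m_j)$. Let $\mathcal A\subset C^0(\Sigma,\operatorname{End}V)$ be the uniform closure of the span of the maps $\tau(M_\gamma)$, $\gamma\in\Gamma_0$. It is an algebra with unit.

The left side of (12) continues analytically along every path in $X$, so all its continuations vanish. By (4),
$$\int_\Sigma\big\langle\phi,\tau(R(t,\sigma))Y(\sigma)m(\sigma)\big\rangle\,d\sigma=0\qquad(Y\in\mathcal A,\ t\ge0). \tag{13}$$
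We look for scalar functions in $\mathcal A$.

*Step 1: Lie algebra elements.* Let $\mathfrak L$ be the complex space of real-analytic maps $a:\mathbb R^2\to\mathbb C^3$ with $d\tau(a)|_\Sigma\in\mathcal A$. It is closed under cross products. Since $\Gamma_0$ is normal, conjugation by $\tau(M_\gamma)$ preserves $\mathcal A$ for every $\gamma\in\Gamma$. Hence $M_\gamma\mathfrak L\subset\mathfrak L$.

Choose $\sigma^0$ as in Proposition 3.1(1), and $\gamma\in\Gamma_0$ with $M_\gamma(\sigma^0)$ nonreal. By (5),
$$S:=M_{\bar\gamma}^{-1}M_\gamma=\overline{M_\gamma}^{\,\top}M_\gamma$$
is Hermitian and positive definite, and $\tau(S)\in\mathcal A$. Since $S^\top=S^{-1}$, the matrix $\log S$ is both Hermitian and skew-symmetric. Thus $(\log S)x=\mathrm i\,a\times x$ for a real-analytic map $a:\mathbb R^2\to\mathbb R^3$. We have $a(\sigma^0)\ne0$, because a unitary orthogonal matrix is real.

The operators $\tau(S)=\exp(\mathrm i\,d\tau(a))$ are positive definite. For $\sigma\in\Sigma$, their spectra lie in one compact interval of $(0,\infty)$. Approximating the logarithm by polynomials on that interval gives $a\in\mathfrak L$.

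By irreducibility, the vectors $M_\delta(\sigma^0)a(\sigma^0)$, $\delta\in\Gamma$, span $\mathbb C^3$. So some three elements of $\mathfrak L$ have a determinant $D\not\equiv0$.

*Step 2: scalar functions.* We use the alternating form of the Casimir element, an idea taken from [5, Sec. 3.1]:
$$\sum_{\varsigma\in S_3}\operatorname{sgn}(\varsigma)\,d\tau(a^{\varsigma(1)})\,d\tau(a^{\varsigma(2)})\,d\tau(a^{\varsigma(3)})=\det(a^1,a^2,a^3)\,\Omega. \tag{14}$$
Both sides are alternating and trilinear, and they agree on the standard basis.

Let $\mathcal D$ be the span of the functions $\det(a^1,a^2,a^3)$ with $a^i\in\mathfrak L$. By (14), $\mathcal D\,\Omega\subset\mathcal A$. The same identity in the adjoint representation, where $\Omega=-2$, gives $\mathcal D\mathfrak L\subset\mathfrak L$. Hence $\mathcal D$ is closed under multiplication. It is also closed under multiplication by each $\operatorname{tr}M_\gamma$, $\gamma\in\Gamma$, because
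$$(\operatorname{tr}M)\det(a^1,a^2,a^3)=\det(Ma^1,a^2,a^3)+\det(a^1,Ma^2,a^3)+\det(a^1,a^2,Ma^3).$$

By (5), the real and imaginary parts of traces are linear combinations of traces. By Proposition 3.1(2), two of these parts form a real-analytic map $\chi:\mathbb R^2\to\mathbb R^2$ with Jacobian determinant $J\not\equiv0$. For every polynomial $f$ and $1\le j\le N$,
$$f(\chi)D^N\Omega^j=\big(f(\chi)D^{N-j+1}\Omega\big)(D\Omega)^{j-1}\in\mathcal A .$$
As $n\geq1$, the projection $\Pi_n$ of $V$ onto $V_n$ is a linear combination of $\Omega,\dots,\Omega^N$, by Lagrange interpolation. Therefore $f(\chi)D^N\Pi_n\in\mathcal A$.

*Step 3: localization.* Put
$$g_t(\sigma):=D(\sigma)^N\big\langle\phi_n,\tau(R(t,\sigma))m_n(\sigma)\big\rangle .$$
By (13) and the Weierstrass theorem, the image under $\chi$ of the measure $g_t\,d\sigma$ on $\Sigma$ is zero. Since $J\ne0$ almost everywhere, the area formula [7, Ch. 3] gives
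$$\sum_{\sigma\in\Sigma\cap\chi^{-1}(q)}\frac{g_t(\sigma)}{|J(\sigma)|}=0 \tag{15}$$
for almost every $q\in\mathbb R^2$, simultaneously for all rational $t\ge0$.

Enlarge $\mathcal E$ by the null set $\{JD=0\}$. The set $\chi(\Sigma\cap\mathcal E)$ is null. The set $\chi(\{m_n\ne0\})$ is not null, because $\chi$ is a local diffeomorphism almost everywhere. So we can choose $q$ satisfying (15) whose fiber in $\Sigma$ avoids $\mathcal E$ and meets $\{m_n\ne0\}$.

This fiber is compact and discrete, hence finite. By continuity, (15) holds for all $t\ge0$. It is the required relation. ∎

### 4.2 Observability of finite subensembles

**Proposition 4.2.** *Suppose that $u$ is not degenerate, $n\ge1$ and $\phi_n\ne0$. Then there is a null set $\mathcal E$ such that no relation of degree $n$ has all its points in $\Sigma\setminus\mathcal E$.*

Fix $n\ge1$ with $\phi_n\neq0$. Call $\sigma$ *regular* if the conclusions of Proposition 3.1(1) and (3) hold at $\sigma$, and if $\nu\notin\mathbb Q$ at every singular point with $l=1$. Almost every $\sigma$ is regular. We write $R_i:=R(\cdot,\sigma^i)$.

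The next lemma adapts the Goursat–Kolchin argument of differential Galois theory; compare [8, Sec. 1.8].

**Lemma 2.** *Suppose that regular points $\sigma^1,\dots,\sigma^L$ carry a minimal relation. Then $L\ge2$. There are $c_i\in\mathbb C\setminus\{0\}$ and $C_i\in\mathrm{SO}(3)$, with $c_1=1$ and $C_1=I$, such that the solutions of (11) are exactly the tuples $(c_i\tau(C_i)v)_i$, $v\in V_n$. In particular,*
$$\sum_ic_i\,\phi_n\big(R_i(t)C_ix\big)=0\qquad(x\in\mathbb C^3,\ t\ge0). \tag{16}$$
*Moreover,*
$$M_\gamma(\sigma^i)=C_iM_\gamma(\sigma^1)C_i^{-1}\qquad(\gamma\in\Gamma). \tag{17}$$

*Proof.* Let $\mathcal W\subset V_n^L$ be the space of solutions of (11). By (4), it is invariant under $\Gamma_0$. Each coordinate projection $\mathcal W\to V_n$ is injective by minimality and surjective by irreducibility. If $L=1$, then $t=0$ gives $\phi_n=0$. Hence $L\ge2$.

It follows that $\mathcal W=\{(T_iv)_i:v\in V_n\}$, where $T_1=I$ and $T_i$ conjugates $\tau(M_\gamma(\sigma^1))$ to $\tau(M_\gamma(\sigma^i))$ for $\gamma\in\Gamma_0$. By density, $T_i$ normalizes $\tau(\mathrm{SO}(3,\mathbb C))$. The induced automorphism is inner, so Schur's lemma gives $T_i=c_i\tau(C_i)$ with $C_i\in\mathrm{SO}(3,\mathbb C)$.

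Now (17) holds for $\gamma\in\Gamma_0$. This property determines $C_i$, since a dense subgroup has trivial centralizer. By (5), the matrix $\overline{C_i}$ has the same property. By normality of $\Gamma_0$, so does $M_\delta(\sigma^i)C_iM_\delta(\sigma^1)^{-1}$ for each $\delta\in\Gamma$. Thus $C_i$ is real, and (17) holds on all of $\Gamma$. ∎

The next two lemmas are proved in Appendices A and B.

**Lemma 3.** *Let $u$ be a rational pulse, and consider a minimal relation on regular points. If two of its points have the same second coordinate, or if no singular point has $l=1$, then $u$ is degenerate.*

**Lemma 4.** *Suppose that some singular point has $l=1$. There is a null set $\mathcal E'$, depending only on $u$ and $\phi_n$, such that every minimal relation on regular points outside $\mathcal E'$ has two points with the same second coordinate.*

*Proof of Proposition 4.2.* Let $\mathcal E$ consist of the nonregular points, together with $\mathcal E'$ when Lemma 4 applies. If there is a relation outside $\mathcal E$, then there is a minimal one.

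For a rational pulse, Lemmas 3 and 4 then show that $u$ is degenerate.

For a secant pulse, Lemma 4 gives two points $(\sigma_1,\sigma_2)\ne(\sigma_1',\sigma_2)$ of the relation. By (10) and (17),
$$|\sigma_1-\theta_0\mp\theta_1|=|\sigma'_1-\theta_0\mp\theta_1|$$
for both signs. Thus $(\sigma_1+\sigma_1')/2=\theta_0+\theta_1=\theta_0-\theta_1$. So $\theta_1=0$ and $a_1<\theta_0<b_1$, and again $u$ is degenerate. ∎

### 4.3 Proof of Theorem 1.1

*Item 1.* Suppose that two pairs give the same output on $[0,T]$. Then (12) holds with
$$m_j(\sigma):=\rho(\sigma)\,\mathrm{ev}_{x_\sigma(0)}-\rho'(\sigma)\,\mathrm{ev}_{x'_\sigma(0)}\in V_j .$$
By Propositions 4.1 and 4.2, $m_n=0$ almost everywhere for every $n\ge1$ with $\phi_n\ne0$. Such an $n$ exists because $\phi$ is nonconstant on $S^2$. It can be chosen odd if $\phi$ is not even. Lemma 1 gives the conclusion.

*Item 2.* We first find a unit vector $\mathbf e$ for which $\mathbf e\cdot R(t,\sigma)\mathbf e$ is symmetric in $\sigma_1$ about a point of $(a_1,b_1)$.

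For a degenerate rational pulse, write $h(t)=h_0+f(t)\mathbf e$, with $h_0,\mathbf e,\mathbf e_3$ mutually orthogonal. The vectors $\sigma_2h_0\mp\sigma_1\mathbf e_3$ are orthogonal to $\mathbf e$ and have equal length. A rotation about $\mathbf e$ carries the first to the second. This rotation conjugates $R(t,(\sigma_1,\sigma_2))$ to $R(t,(-\sigma_1,\sigma_2))$, so $\mathbf e\cdot R\mathbf e$ is even in $\sigma_1$.

For a degenerate secant pulse, take $\mathbf e=\mathbf e_3$. The matrix $e^{-\mathrm i\theta(t)\Lambda/2}Ue^{\mathrm i\theta(0)\Lambda/2}$ solves (2) with $\sigma_1-\theta_0$ in place of $\sigma_1$ and $|w|$ in place of $w$ and $w^*$. Exchanging the two coordinates reverses the sign of $\sigma_1-\theta_0$ and preserves the product of the diagonal entries. So $\mathbf e_3\cdot R\mathbf e_3=2U_{11}U_{22}-1$ is even in $\sigma_1-\theta_0$.

Now let $\phi\in H_n$ be the zonal harmonic with axis $\mathbf e$, and let $x_\sigma(0)=\mathbf e$ for all $\sigma$. Add to $\rho=1$ a small, nonzero, smooth function that is odd about the line of symmetry and supported near it. The output does not change. ∎

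### 4.4 Proof of Theorem 1.2

The argument is modeled on the nonuniqueness of tomography from finitely many directions [13]. For differential equations as an obstruction to identifiability in mixture models, see [10].

Work on an open subset of $\Sigma$ where $\sigma_1\ne0$. While the input is constant, $\phi(x_\sigma(t))$ is a trigonometric polynomial of bounded degree in $t|\omega(\sigma)|$, with coefficients smooth in $\sigma$. There are only finitely many such time intervals. Hence there are fixed smooth real functions $g_1,\lambda_1,\dots,g_L,\lambda_L$ such that, for each given input and each $t$,
$$\phi(x_\sigma(t))=\sum_{i=1}^Lg_i(\sigma)F_i(\lambda_i(\sigma)),$$
where the $F_i$ are smooth functions of one variable that depend on the input and on $t$.

By Taylor's theorem, the $r$-jet of this sum at any point lies in the span of the $r$-jets of the $L(r+1)$ functions $g_i\lambda_i^j$, $0\le j\le r$. For $r=2L$, this number is smaller than the dimension $(r+1)(r+2)/2$ of the jet space.

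On a small open set where these jets have maximal rank, they therefore have a smooth nonzero annihilator. This is a nonzero linear differential operator $\mathcal P$ in $\sigma$ with $\mathcal P\phi(x_\sigma(t))=0$ for all the given inputs and all $t$.

Let $\mathcal P^\top$ be its formal adjoint. Choose a test function $f$ supported in that open set with $\mathcal P^\top f\ne0$. For small $\epsilon>0$, the density $\rho'=\rho+\epsilon\mathcal P^\top f$ is positive. Integration by parts shows that it gives the same outputs as $\rho$. ∎

## 5 Conclusions

Among secant pulses and rational pulses with at least two poles, we have determined exactly which ones resolve the Bloch ensemble for all polynomial observation functions that are nonconstant on the sphere. The proof has two ingredients:

1. The monodromy matrices and the Casimir element produce enough scalar functions of $\sigma$ to reduce the continuum to finite subensembles.
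2. The singularities of a nondegenerate pulse rule out cancellation among finitely many individual systems outside a null set of parameters.

Theorem 1.1 is a uniqueness theorem. It relies on analytic continuation and gives no error bound for noisy data. It does not cover nonpolynomial observation functions, or nonconstant rational fields with fewer than two poles, such as a linear ramp.

## References

[1] K. Beauchard, J.-M. Coron, P. Rouchon, Controllability issues for continuous-spectrum systems and ensemble controllability of Bloch equations, *Comm. Math. Phys.* 296 (2010).

[2] A. Borel, *Linear Algebraic Groups*, 2nd ed., Springer, 1991.

[3] S. Buchwald, G. Ciaramella, J. Salomon, D. Sugny, A SPIRED code for the reconstruction of spin distribution, arXiv:2402.12379.

[4] X. Chen, Structure theory for ensemble controllability, observability, and duality, arXiv:1804.10882.

[5] X. Chen, Ensemble observability of Bloch equations with unknown population density, arXiv:1903.09218.

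[6] E. A. Coddington, N. Levinson, *Theory of Ordinary Differential Equations*, McGraw-Hill, 1955.

[7] L. C. Evans, R. F. Gariepy, *Measure Theory and Fine Properties of Functions*, CRC Press, 1992.

[8] N. M. Katz, *Exponential Sums and Differential Equations*, Princeton University Press, 1990.

[9] J.-S. Li, N. Khaneja, Ensemble control of Bloch equations, *IEEE Trans. Automat. Control* 54 (2009).

[10] D. Le, N. Bariletto, A. Rinaldo, N. Ho, Partial differential equation barriers to identifiability in infinite mixture models, arXiv:2608.08597.

[11] N. Rosen, C. Zener, Double Stern–Gerlach experiment and related collision phenomena, *Phys. Rev.* 40 (1932).

[12] M. S. Silver, R. I. Joseph, D. I. Hoult, Selective spin inversion in nuclear magnetic resonance and coherent optics through an exact solution of the Bloch–Riccati equation, *Phys. Rev. A* 31 (1985).

[13] K. T. Smith, D. C. Solmon, S. L. Wagner, Practical and mathematical aspects of the problem of reconstructing objects from radiographs, *Bull. Amer. Math. Soc.* 83 (1977).

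[14] E. D. Sontag, Y. Wang, Uniformly universal inputs, in *Analysis and Design of Nonlinear Control Systems*, Springer, 2008.

[15] H. J. Sussmann, Single-input observability of continuous-time systems, *Math. Systems Theory* 12 (1979).

## A Proof of Lemma 3

*Step 1: a rational gauge transformation.* Put $G_i:=R_iC_iR_1^{-1}$. We claim that $G_i$ is rational in $t$.

The $j$-th derivative of the left side of (11) has the form $\ell_j(t)\big((\tau(R_i(t))v_i)_i\big)$, where $\ell_j$ is a linear form on $V_n^L$ with coefficients in $\mathbb C(t)$. By analyticity and Lemma 2, for every $t\geq0$,
$$\bigcap_{j\ge0}\ker\ell_j(t)=\big\{(c_i\tau(G_i(t))v)_i:v\in V_n\big\}.$$
Choose finitely many of the $\ell_j$ that form a basis of their span over $\mathbb C(t)$. Outside a countable set of times, they define the same kernel. By Cramer's rule, $\tau(G_i)$ is rational, and hence so is $G_i$.

Take two points $\sigma=\sigma^j$ and $\sigma'=\sigma^i$ of the relation, with $\sigma_2=\sigma_2'$ if such a pair exists. Primes on $B$, $\tilde B$ and $\omega$ refer to $\sigma'$. Lift $G:=G_iG_j^{-1}$ to an analytic map $g$. For $t\ge0$,
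$$g=\begin{pmatrix}\alpha&\zeta\\-\bar\zeta&\bar\alpha\end{pmatrix}\in\mathrm{SU}(2),\qquad \dot g=B'g-gB. \tag{18}$$
A product of two entries of $g$ is an affine function of the entries of $G$, so it is rational. Continuation along a loop changes $g$ at most by a sign.

*Step 2: $\alpha$ is constant.* Fix $p\in P$. The matrix $\tilde g:=ZgZ^{-1}$ has the same diagonal as $g$. It is meromorphic in $z^{1/2}$ and satisfies
$$\dot{\tilde g}=\tilde B'\tilde g-\tilde g\tilde B. \tag{19}$$
Write $\tilde g=z^{-r}(g_0+o(1))$ with $g_0\neq0$ and $2r\in\mathbb Z$. Suppose that $r>0$. Since $\det\tilde g=1$, the matrix $g_0$ has rank one. We reach a contradiction in each of three cases, using (6).

*Case $l>1$.* The leading terms of (19) give $\sigma_2'F(0)g_0=\sigma_2g_0F(0)$. Since $F(0)^2=\kappa I$, applying this twice gives $\sigma_2'=\sigma_2$. Thus $g_0$ has rank one and commutes with a matrix with distinct eigenvalues, so $\operatorname{tr}g_0\ne0$. The derivative of $\operatorname{tr}\tilde g$ then has exact order $z^{-r-1}$. But by (19) it equals $\frac{\mathrm i}2(\sigma_1'-\sigma_1)\operatorname{tr}(\Lambda\tilde g)=O(z^{-r})$.

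*Case $l=1$.* The hypothesis of the lemma gives $\sigma_2'=\sigma_2$. Then (19) gives $-rg_0=[K,g_0]$, so $r=\pm2\nu$. This contradicts $\nu\notin\mathbb Q$.

*Case $l<1$.* Here $k\ne0$. After exchanging the two coordinates if necessary, we may assume $k>0$. Then (19) gives $-rg_0=k[\Lambda,g_0]$. So $r=2k$, and the only nonzero entry of $g_0$ is the lower left one.

In $\dot\psi=B\psi$, substitute $\psi=(\psi_1,z^b\eta)$, where $b:=1-l+2k$ is a positive integer. This gives
$$\dot\psi_1=\tfrac{\mathrm i}2\big(\sigma_1\psi_1+\sigma_2z^{1-2l}F_1\eta\big),\qquad 
\dot\eta=-\tfrac bz\eta+\tfrac{\mathrm i}2\big(\sigma_2z^{-1}F_2\psi_1-\sigma_1\eta\big).$$
Since $1-2l$ is a nonnegative integer, this system has a simple pole, with exponents $0$ and $-b$. It therefore has a holomorphic solution with $\psi_1=1$ at $z=0$. The resulting $\psi$ is single-valued near $p$, and
$$Z\psi=z^k\big((1,0)^\top+o(1)\big).$$
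Let $\psi'$ be the corresponding solution for $\sigma'$.

The matrix $\tilde M_p(\sigma')$ has determinant one and fixes a vector. By regularity it is not $I$, so it has only one eigenline. The solution $g\psi$ changes at most by a sign around $p$, so it is a constant multiple of $\psi'$. Hence $\tilde gZ\psi=O(z^k)$. On the other hand,
$$\tilde gZ\psi=z^{-k}\big(g_0(1,0)^\top+o(1)\big),\qquad g_0(1,0)^\top\neq0,$$
which is a contradiction.

Thus $r\le0$ at every $p\in P$, and the rational function $\alpha^2$ has no finite pole. It is bounded on $[0,\infty)$, so $\alpha$ is constant.

*Step 3: $g$ is constant.* Now $|\zeta|$ is constant for $t\geq0$, and we may assume that it is nonzero. The first row of (18) reads
$$(\sigma_1'-\sigma_1)\alpha=\sigma_2'w\bar\zeta+\sigma_2\bar w\zeta,\qquad 
-2\mathrm i\dot\zeta=(\sigma_1'+\sigma_1)\zeta+(\sigma_2'\bar\alpha-\sigma_2\alpha)w .$$
If $\sigma_2'\ne\sigma_2$, the first equation makes $w\bar\zeta$ constant, so $w$ is a constant multiple of $\zeta$. If $\sigma_2'=\sigma_2$, then $\sigma_1'\ne\sigma_1$, and the first equation makes $\alpha$ real.

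In both cases the second equation becomes $\dot\zeta=c\zeta$ for a constant $c$. Since $\zeta^2$ is rational, $c=0$.

*Step 4: degeneracy.* Since $G$ is constant, $\omega'=G\omega$. Differentiation gives $\sigma_2'\dot h=\sigma_2G\dot h$. As $\dot h\not\equiv0$, we get $\sigma_2'=\sigma_2$ and $G\dot h=\dot h$.

Then $|\omega'|=|\omega|$ and $\sigma'\ne\sigma$ give $\sigma_1'=-\sigma_1\ne0$. Hence $a_1<0<b_1$ and $G\ne I$. Finally, $\dot h$ always lies on the axis of $G$, so $u$ moves on a straight line. ∎

## B Proof of Lemma 4

Fix a singular point $p$ with $l=1$. Consider a minimal relation on regular points whose second coordinates are pairwise distinct. We show that one of its points lies in a fixed null set.

Put $\Phi(\psi):=\phi_n(x(\psi))$. In (16), take $x=x(\eta)$ with $\eta$ an eigenvector of $\tilde M_p(\sigma^1)$, and continue to a neighborhood of $p$. By (17), a lift of $C_i$ carries $\eta$ to an eigenvector of $\tilde M_p(\sigma^i)$ with the same eigenvalue up to sign. The two choices of $\eta$ thus give
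$$\sum_ic_i'\,\Phi(\psi^i_{\epsilon_i})=0,\qquad \sum_ic_i''\,\Phi(\psi^i_{-\epsilon_i})=0. \tag{20}$$
Here all coefficients are nonzero, each $\epsilon_i$ is a sign, and $\psi^i_\pm$ are the solutions (8) at $\sigma^i$.

Let $\nu_i:=\epsilon_i\nu(\sigma^i)$. The differences $\nu_i-\nu_j$ lie in $\frac12\mathbb Z$. By (7), they are nonzero for $i\ne j$.

*Case $k\ne0$.* Write $\Phi(\psi)=\sum_{j=-n}^n\Phi_j\psi_1^{n-j}\psi_2^{n+j}$. By (8), the first sum in (20) consists of terms
$$z^{2n\nu_i+2jk}\times(\text{holomorphic and nonzero at }0),$$
one for each $i$ and each $j$ with $\Phi_j\ne0$.

Order $\mathbb C$ lexicographically by real and imaginary parts. The $\nu_i$ are distinct, and so are the numbers $jk$. Hence the least exponent occurs exactly once.

The terms whose exponents lie in a given class modulo $\mathbb Z$ must cancel among themselves, because different classes have different multipliers around $z=0$. The term with the least exponent cannot cancel. So this case does not occur.

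*Case $k=0$.* Now
$$B=\sigma_2K_0/z+\tfrac{\mathrm i}2\sigma_1\Lambda+\sigma_2K_1+O(z),$$
with $K_0,K_1$ independent of $\sigma$. Let $\pm\lambda$ be the eigenvalues of $K_0$. Then $\nu=\lambda\sigma_2$, and the vectors $\xi_\pm$ can be taken independent of $\sigma$. The next coefficient in (8) satisfies
$$(1\pm\nu-\sigma_2K_0)\xi_\pm'=\big(\tfrac{\mathrm i}2\sigma_1\Lambda+\sigma_2K_1\big)\xi_\pm .$$
Since $\Lambda$ anticommutes with $K_0$, the vector $\Lambda\xi_\pm$ is a nonzero multiple of $\xi_\mp$. So outside at most two lines in the $\sigma$-plane, $\xi'_\pm$ is not parallel to $\xi_\pm$. We put these lines in $\mathcal E'$.

Outside these lines, $\Phi(\psi_\pm)$ has leading exponent $\pm2n\nu+d_\pm$, where $d_\pm$ is the multiplicity of $[\xi_\pm]$ as a zero of $\Phi$. The polynomial $\phi_n$ is real, and the conic $x\cdot x=0$ has no real point. Thus the $2n$ zeros of $\phi_n$ on the conic come in conjugate pairs, and $0\le d_\pm\le n$.

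The leading exponents in the first sum of (20) are $o_i:=2n\nu_i+d_{\epsilon_i}$, and they differ by integers. Those in the second sum are $d_++d_--o_i$. So the least and the greatest of the $o_i$ must each occur at least twice.

Suppose that $o_i=o_j$ with $\nu_i-\nu_j>0$. Then
$$n\le2n(\nu_i-\nu_j)=d_{\epsilon_j}-d_{\epsilon_i}\le n .$$
Hence $d_{\epsilon_i}=0$, $d_{\epsilon_j}=n$, $\epsilon_j=-\epsilon_i$, and $\epsilon_i\lambda(\sigma_2^i+\sigma_2^j)=\frac12$. It follows that $\lambda$ is real and
$$-\tfrac12<\nu_j<0<\nu_i<\tfrac12 .$$
At most one pair $(i,j)$ has this property. Therefore the least and greatest exponents coincide, and $L=2$.

Call the two points $\sigma$ and $\sigma'$. Then
$$\sigma_2'=\frac1{2|\lambda|}-\sigma_2\ne\sigma_2. \tag{21}$$
One of the points $[x(\xi_\pm)]$ is a zero of multiplicity $n$, and the other is not a zero. So $\phi_n$ has exactly two zeros on the conic. Being conjugate, they are the two points of the conic orthogonal to some real unit vector $\mathbf e$.

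By (16), the rotation $G:=R_2C_2R_1^{-1}$ permutes these zeros. Hence $G(t)\mathbf e=\pm\mathbf e$ with a constant sign. Differentiation gives $|\omega(t,\sigma')\times\mathbf e|=|\omega(t,\sigma)\times\mathbf e|$, that is,
$$(\sigma_1'^2-\sigma_1^2)\,q_0-2(\sigma_1'\sigma_2'-\sigma_1\sigma_2)\,q_1(t)+(\sigma_2'^2-\sigma_2^2)\,q_2(t)=0, \tag{22}$$
where
$$q_0=|\mathbf e_3\times\mathbf e|^2,\qquad q_1=(\mathbf e_3\times\mathbf e)\cdot(h\times\mathbf e),\qquad q_2=|h\times\mathbf e|^2 .$$

We claim that $q_1$ is not constant. Otherwise $q_2$ is constant too. If $\mathbf e=\pm\mathbf e_3$, this is impossible, because $q_2=ww^*$ has a pole at $p$. If $\mathbf e\ne\pm\mathbf e_3$, then $q_1$ and $q_2$ leave at most two values for $h\times\mathbf e$, so this vector is constant. The residue of $h$ at $p$ is then parallel to $\mathbf e$, so $K_0$ is a multiple of $\hat{\mathbf e}$. Both vectors $x(\xi_\pm)$ are then eigenvectors of $x\mapsto\mathbf e\times x$ with nonzero eigenvalue. So both are orthogonal to $\mathbf e$ and are zeros of $\phi_n$, a contradiction.

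Thus $q_1$ is nonconstant, and in particular $q_0\ne0$. By (22), $q_2=2\kappa_1q_1-\kappa_0q_0$ for unique constants $\kappa_0,\kappa_1$, which depend only on $u$ and $\phi_n$. Comparing coefficients gives
$$\sigma_1'\sigma_2'-\sigma_1\sigma_2=\kappa_1(\sigma_2'^2-\sigma_2^2),\qquad 
\sigma_1'^2-\sigma_1^2=\kappa_0(\sigma_2'^2-\sigma_2^2).$$
Fix $\sigma_2$, so that $\sigma_2'$ is fixed by (21). Eliminating $\sigma_1'$ leaves a quadratic equation for $\sigma_1$ with leading coefficient $\sigma_2^2/\sigma_2'^2-1\ne0$. So $\sigma$ lies in a fixed semialgebraic set that has at most two points on each line $\sigma_2=\text{const}$. Adding this null set to $\mathcal E'$ completes the proof. ∎
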